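\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{\bf The Largest Threshold of the Bayesian Likelihood Ratio for Testing Homogeneity in Normal Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bayesian test of homogeneity rejects a single normal distribution when the marginal likelihood ratio $L$ exceeds a threshold. This threshold has to be recomputed for each prior of the mixed distribution. We ask how large it can be when the mixture ratio is uniform and the rest of the prior is arbitrary, and we answer the question in three cases.
(A) For the limiting statistic in any dimension, the threshold is largest for a prior in which only the mixture ratio is unknown. The maximum is about $2.93$ at the 5\% level and $9.38$ at the 1\% level.
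(B) The same constant is the exact large-sample answer for the normal mixture, uniformly over all priors of the mean and the variance.
(C) For every sample size, the null probability of $L\ge t$ is at most $1/(2t-1)$, and no smaller bound holds for all sample sizes. Moreover, the null variance of $\log L$ is at most one.

Result (A) is a dimension-free bound of Berger--Sellke type which requires no symmetry of the prior. It follows from a new inequality between the threshold, the level and the power function of a Bayesian test of a normal mean.
\end{abstract}

\section{Introduction}

Whether a sample comes from one normal distribution or from a mixture of two is a basic question in the use of mixture models. The parameters are not identifiable under the null hypothesis (N.H.), so the classical theory of the likelihood ratio does not apply \citep{Hartigan,LiuShao}, and special procedures such as the EM test have been developed \citep{ChenLi}.

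Kariya and Watanabe \citep{KW} put a prior on the alternative hypothesis (A.H.) and used the marginal likelihood ratio $L$ as the test statistic. They took the mixture ratio to be uniform on $(0,1)$ and derived the limit of $L$ for three shrinking priors of the mixed distribution. Each prior has its own threshold. For the simplest one, in which only the mixture ratio is unknown, they plotted the 5\% threshold against the mean of the mixed distribution \citep[Figure 2]{KW}. This plot suggests a question. \emph{Can any prior of the mixed distribution require a threshold above the highest point of that curve?}

Three lines of earlier work are related to this question. First, Edwards, Lindman and Savage \citep{ELS} and Berger and Sellke \citep{BS} bounded the Bayes factor for a normal mean in terms of the $p$-value; see also \citep{BD,SBB}. There the test statistic is fixed in advance, and the Bayes factor is maximized over priors at a given observation. This bounds the null quantiles of the Bayes factor when all the priors give the same rejection regions, as is the case for one-sided or for spherically symmetric priors. In our problem the rejection region changes with the prior.

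Second, Gozlan, Madiman, Roberto and Samson \citep{GMRS}, and independently van Handel, proved that a log-convex function of a standard normal vector with mean one exceeds $e^{z^2/2}$ with probability at most $1-\Phi(z)$, for $z>0$. To our knowledge this is the best dimension-free bound available for the limit of $L$. It gives $3.87$ at the 5\% level, and it does not use the prior of the mixture ratio.

Third, $L$ has null mean one, so Markov's inequality gives the threshold $1/\alpha$ at level $\alpha$ for every sample size. Blier-Wong and Wang \citep{BW} lowered this threshold under assumptions on the shape of the null density of the statistic. For a single fixed mixed distribution, $1/\alpha$ remains valid even if the mixture ratio is maximized instead of integrated \citep{Ming,PullRamdas}.

In this paper, we show that the answer to the question is asymptotically no. The highest point of the curve is a valid threshold for all priors of the mean and the variance, whether or not they shrink. The main step is an inequality for Gaussian likelihood ratios (Theorem \ref{th:power}), which gives the exact largest threshold for every prior of the mixture ratio and in every dimension (Theorem \ref{th:limit}). We transfer this result to the normal mixture, uniformly in the prior (Theorem \ref{th:mixture}). For small samples the answer is yes, and the smallest threshold valid for all sample sizes is $(1+1/\alpha)/2$ (Theorem \ref{th:finite}).

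Section 2 fixes the framework. Sections 3, 4 and 5 treat the limiting statistic, large samples and finite samples, respectively. Section 6 is the conclusion.

\section{Framework of the Bayesian Test and Its Threshold}

We write $\phi$ and $\Phi$ for the density and the distribution function of $\mathcal N(0,1)$, and we put $z_\alpha=\Phi^{-1}(1-\alpha)$. The model for the i.i.d.\ sample $X^n=(X_1,\dots,X_n)$ is
\[
p(x|a,b,c)=(1-a)\,\mathcal N(0,1)+a\,\mathcal N(b,1/c),
\qquad 0\le a\le1,\quad b\in\R,\quad c>0 .
\]
The N.H.\ is $\mathcal N(0,1)$. Probability and expectation under it are denoted by $P_0$ and $\E_0$. Let $r_{b,c}$ be the density of $\mathcal N(b,1/c)$ divided by $\phi$.

We consider priors of the form
\begin{equation}\label{eq:prior}
\mbox{A.H.}:\qquad a=hu,\qquad u\sim U(0,1),\qquad (h,b,c)\sim\pi ,
\end{equation}
where $u$ is independent of $(h,b,c)$ and $\pi$ is any probability distribution on $(0,1]\times\R\times(0,\infty)$. The main example is $h=1$, in which $a$ is uniform and the prior of $(b,c)$ is arbitrary. By Khintchine's representation, a general $h$ allows any nonincreasing conditional density of $a$ given $(b,c)$. The marginal likelihood ratio is
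\begin{equation}\label{eq:L}
L(X^n)=\int d\pi\int_0^1du\,\prod_{i=1}^n\bigl(1+uf(X_i)\bigr),
\qquad f=h\,(r_{b,c}-1).
\end{equation}
Note that $f\ge-1$ and $\E_0f(X_1)=0$. Hence $\E_0L=1$. The test with threshold $t$ chooses the A.H.\ when $L\ge t$, and its level is $P_0(L\ge t)$.

The limits of $L$ that we need have the form $L_\infty(\xi)$, where $\xi$ is a standard normal vector in $\R^d$ and
\begin{equation}\label{eq:Linf}
L_\infty(x)=\int\mu(dv)\int\rho(du)\,
\exp\Bigl(u\,v\cdot x-\frac{u^2|v|^2}{2}\Bigr).
\end{equation}
Here $\mu$ and $\rho$ are probability distributions on $\R^d$ and $(0,1]$. In the three cases of \citep{KW}, $\rho$ is uniform, and $\mu$ is a point mass, the uniform distribution on a segment, or the uniform distribution on a disc.\footnote{We refer to the integral representations in the proofs of \citep{KW}. The closed forms printed there for the second and third cases have null means $2$ and $1/2$, so the thresholds tabulated for those cases are not on the scale used here.}

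If $\mu$ is a point mass at distance $\beta>0$ from the origin, then $L_\infty(\xi)$ has the law of $\ell(\xi_1,\beta)$, where
\[
\ell(z,\beta)=\int\rho(du)\,\exp\Bigl(u\beta z-\frac{u^2\beta^2}{2}\Bigr).
\]
This is strictly increasing in $z$, so the threshold of level $\alpha$ is $\ell(z_\alpha,\beta)$. The highest point of this curve is $T(z_\alpha)$, where
\begin{equation}\label{eq:T}
T(z)=\max_{\beta\ge0}\ell(z,\beta).
\end{equation}
We have $\ell\le e^{z^2/2}$, $\ell(z,0)=1$, and $\ell(z,\beta)\to0$ as $\beta\to\infty$. For $z>0$ we also have $\partial_\beta\ell(z,0)>0$, so the maximum is attained at a positive $\beta$. The function $T$ is finite and convex on $\R$, hence continuous, and it maps $[0,\infty)$ strictly increasingly onto $[1,\infty)$.

When $\rho$ is uniform, put $k(s)=e^{sz-s^2/2}$. Then
\begin{equation}\label{eq:unif}
\ell(z,\beta)=\frac1\beta\int_0^\beta k(s)\,ds
=\frac{\Phi(\beta-z)-\Phi(-z)}{\beta\,\phi(z)} .
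\end{equation}
The function $\beta^2\partial_\beta\ell=\beta k(\beta)-\int_0^\beta k$ vanishes at $0$, has derivative $\beta k'(\beta)$, and has a negative limit at infinity. Hence for $z>0$ the maximizer $\beta_*(z)$ is unique, and $\beta_*(z)>z$.

\section{Case A: the limiting statistic in an arbitrary dimension}

\subsection{An inequality between the threshold, the level and the power}

Let $\gamma$ be the standard normal distribution on $\R^d$, and let
\[
I(p)=\phi(\Phi^{-1}(p)),\qquad I(0)=I(1)=0,
\]
be the Gaussian isoperimetric function. It satisfies $I(p)=I(1-p)$, $I'=-\Phi^{-1}$ and $I''=-1/I$. For a probability distribution $\Pi$ on $\R^d$, put
\[
L_\Pi(x)=\int e^{\theta\cdot x-|\theta|^2/2}\,\Pi(d\theta).
\]
This function is finite, positive, convex and real analytic.

\begin{theorem}\label{th:power}
Let $K=\{x:L_\Pi(x)\le t\}$, and assume that $0<\gamma(K)<1$. Then
\begin{equation}\label{eq:power}
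t\,I\bigl(\gamma(K)\bigr)\le\int I\bigl(\gamma(K-\theta)\bigr)\,\Pi(d\theta).
\end{equation}
\end{theorem}

\noindent Remark. The set $K$ is the acceptance region of the Bayesian test of a zero mean. By the symmetry of $I$, the theorem says that
\[
\mbox{threshold}\times I(\mbox{level})\ \le\ \mbox{prior mean of }I(\mbox{power at }\theta).
\]
Equality holds whenever $\Pi$ is supported on a half-line starting at the origin. The use of the heat flow together with $II''=-1$ goes back to Bakry and Ledoux \citep{BL}, and a parabolic maximum principle is the basis of Borell's proof of Ehrhard's inequality \citep{Borell}. The additional ingredient here is the identity (\ref{eq:grad}), which expresses that $L_\Pi$ is constant on $\partial K$.

\begin{proof}
Let $p_\tau$ be the centered normal density on $\R^d$ with covariance $\tau$ times the identity. For $0\le s<1$, define
\begin{gather*}
m(s,x)=\int_Kp_{1-s}(y-x)\,dy\in(0,1),\\
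m_\theta(s,x)=m\bigl(s,x+(1-s)\theta\bigr),\qquad
e_\theta(s,x)=e^{\theta\cdot x-s|\theta|^2/2}.
\end{gather*}
On $(0,1)\times\R^d$ we compare the two positive functions
\[
A=\int e_\theta\,I(m_\theta)\,\Pi(d\theta),\qquad B=t\,I(m).
\]

\emph{Step 1: an identity for the gradients.}
The set $K$ is closed and convex, has nonempty interior, and satisfies $L_\Pi=t$ on $\partial K$. Let $\nu$ be the outer unit normal and $\sigma$ the surface measure of $\partial K$. By convexity, the $\sigma$-measure of a ball grows at most polynomially with its radius. The divergence theorem gives
\[
\nabla m(s,x)=-\int_{\partial K}p_{1-s}(y-x)\,\nu(y)\,\sigma(dy).
\]
Completing the square, we have
\[
e_\theta(s,x)\,p_{1-s}\bigl(y-x-(1-s)\theta\bigr)
=e^{\theta\cdot y-|\theta|^2/2}\,p_{1-s}(y-x).
\]
Therefore, by Fubini's theorem,
\begin{equation}\label{eq:grad}
\int e_\theta\nabla m_\theta\,\Pi(d\theta)
=-\int_{\partial K}L_\Pi(y)\,p_{1-s}(y-x)\,\nu(y)\,\sigma(dy)
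=t\,\nabla m .
\end{equation}

\emph{Step 2: a differential inequality.}
We first check that $A$ can be differentiated twice under the integral sign. Fix $s_1<1$ and put $\underline m=\min(m,1-m)$. A first or second derivative of $m$ is the integral over $K$ of $p_{1-s}$ times a polynomial in $y-x$. It is also minus the same integral over $K^c$. By the Cauchy--Schwarz inequality, it is $O(\underline m^{1/2})$ uniformly on $[0,s_1]\times\R^d$. Moreover $|I'(m)|\,\underline m^{1/2}$ is bounded, and $I(m)\ge2\phi(0)\,\underline m$ by concavity. Thus the first and second derivatives of $I(m)$ are bounded on $[0,s_1]\times\R^d$. Finally, $e_\theta$ times any power of $|\theta|$ is bounded in $\theta$, locally uniformly on $(0,1)\times\R^d$. This justifies the differentiation.

Let $\mathcal H=\partial_s+\frac12\Delta$. We have $\mathcal Hm=0$, $\mathcal He_\theta=0$, $\nabla e_\theta=\theta e_\theta$ and $\mathcal Hm_\theta=-\theta\cdot\nabla m_\theta$. The terms containing $I'$ therefore cancel, and
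\[
\mathcal HA=-\frac12\int e_\theta\,\frac{|\nabla m_\theta|^2}{I(m_\theta)}\,\Pi(d\theta),
\qquad
\mathcal HB=-\frac{t^2|\nabla m|^2}{2B}.
\]
By (\ref{eq:grad}) and the Cauchy--Schwarz inequality, $t^2|\nabla m|^2\le A\cdot(-2\mathcal HA)$. Hence $G=B-A$ satisfies
\begin{equation}\label{eq:sub}
\mathcal HG\ge\frac{t^2|\nabla m|^2}{2}\Bigl(\frac1A-\frac1B\Bigr)\ge0
\qquad\mbox{wherever }G\ge0 .
\end{equation}

\emph{Step 3: the maximum principle.}
Let $G_+=\max(G,0)$. The function $G_+^3$ is of class $C^2$, and it is bounded because $G_+\le B\le t\phi(0)$. By (\ref{eq:sub}),
\[
\mathcal H(G_+^3)=3G_+^2\,\mathcal HG+3G_+|\nabla G|^2\ge0 .
\]
Let $W$ be a standard Brownian motion in $\R^d$ starting at $0$. By It\^o's formula, $G_+^3(s,W_s)$ is a bounded submartingale on $0<s<1$. As $s\uparrow1$, the martingale $m(s,W_s)$ converges almost surely to $1_K(W_1)$, so $B(s,W_s)\to0$. Thus $\E\,G_+^3(s,W_s)$ is nonnegative, nondecreasing and tends to zero. It follows that $B(s,W_s)\le A(s,W_s)$ almost surely for each $s\in(0,1)$.

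We now take expectations. The weight $e_\theta(s,W_s)$ shifts the mean of $W_s$ by $s\theta$, so
\[
t\,\E\,I\bigl(m(s,W_s)\bigr)\le\int\E\,I\bigl(m(s,W_s+\theta)\bigr)\,\Pi(d\theta).
\]
Let $s\downarrow0$. Since $m(0,\theta)=\gamma(K-\theta)$, bounded convergence gives (\ref{eq:power}).
\end{proof}

\subsection{The largest threshold of the test statistic}

We use Ehrhard's inequality \citep{Ehrhard}: for nonempty convex sets $K_0,K_1\subset\R^d$ and $0<\lambda<1$,
\[
\Phi^{-1}\bigl(\gamma((1-\lambda)K_0+\lambda K_1)\bigr)
\ge(1-\lambda)\,\Phi^{-1}(\gamma(K_0))+\lambda\,\Phi^{-1}(\gamma(K_1)).
\]

\begin{theorem}\label{th:limit}
Let $\rho$ be any probability distribution on $(0,1]$, and let $0<\alpha<1/2$. For every $d$ and every probability distribution $\mu$ on $\R^d$, the statistic (\ref{eq:Linf}) satisfies
\begin{equation}\label{eq:limit}
P\bigl(L_\infty(\xi)\ge T(z_\alpha)\bigr)\le\alpha .
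\end{equation}
Equality holds if $\mu$ is a point mass at a vector whose length maximizes $\ell(z_\alpha,\cdot)$. When $\rho$ is uniform, there is no other case of equality.
\end{theorem}

\noindent Remark. If $\rho$ is a point mass, then $T(z)=e^{z^2/2}$, and (\ref{eq:limit}) is a special case of the theorem of \citep{GMRS}. For every other $\rho$ and every $z>0$, we have $T(z)<e^{z^2/2}$. Maximizing over $\mu$ at a fixed observation, as in \citep{BS}, gives only $L_\infty(\xi)\le T(|\xi|)$. For uniform $\rho$, the 5\% threshold obtained in that way is about $12$ when $d=2$, and it diverges with $d$.

\begin{proof}
Write $z=z_\alpha>0$. We have $L_\infty=L_\Pi$, where $\Pi$ is the law of $uv$. If $\mu=\delta_0$, then $L_\infty=1<T(z)$ and the probability is zero. Otherwise $L_\infty$ is analytic and nonconstant, so $L_\infty(\xi)$ has no atoms. Take any $q$ such that $K=\{L_\infty\le q\}$ has $\gamma(K)=\Phi(z)$. It suffices to prove $q\le T(z)$.

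Put $\psi(\theta)=\Phi^{-1}(\gamma(K-\theta))$. This function is finite and real analytic, and $\psi(0)=z$. It is concave by Ehrhard's inequality applied to translates of $K$. Theorem \ref{th:power} gives
\begin{equation}\label{eq:q}
q\,\phi(z)\le\int\mu(dv)\int\rho(du)\,\phi\bigl(\psi(uv)\bigr).
\end{equation}

We claim that for each $v$ there is a number $\beta(v)\ge0$ such that
\begin{equation}\label{eq:chord}
|\psi(uv)|\ge|z-u\beta(v)|\qquad\mbox{for all }u\ge0 .
\end{equation}
If the concave function $u\mapsto\psi(uv)$ is positive on $[0,\infty)$, then it is nondecreasing, and we take $\beta(v)=0$. Otherwise it vanishes at some $u_0>0$, and we take $\beta(v)=z/u_0$. The line $z-u\beta(v)$ then agrees with $\psi(uv)$ at $u=0$ and at $u=u_0$. By concavity,
\[
\psi(uv)\ge z-u\beta(v)\ge0\quad(u\le u_0),\qquad
\psi(uv)\le z-u\beta(v)\le0\quad(u\ge u_0),
\]
which proves the claim. It follows that, for every $v$,
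\begin{equation}\label{eq:ray}
\int\rho(du)\,\phi\bigl(\psi(uv)\bigr)
\le\int\rho(du)\,\phi\bigl(z-u\beta(v)\bigr)
=\phi(z)\,\ell\bigl(z,\beta(v)\bigr)\le\phi(z)\,T(z).
\end{equation}
Together with (\ref{eq:q}), this gives $q\le T(z)$. Equality for the stated point masses was shown in Section 2.

Now let $\rho$ be uniform and suppose that equality holds in (\ref{eq:limit}). We may take $q=T(z)$. Then both inequalities in (\ref{eq:ray}) are equalities for $\mu$-almost every $v$. For such $v$ we have $\beta(v)=\beta_*(z)$ and
\[
\psi(uv)=z-u\beta_*(z)
\]
for small $u>0$. This identity extends to all real $u$ by analyticity, and to all $v$ in the support of $\mu$ by continuity. Let $v,v'$ be in the support and put $w=v-v'$. For every real $s$,
\[
\psi(sw)\ge\tfrac12\psi(2sv)+\tfrac12\psi(-2sv')=z>0 .
\]
A closed convex set of Gaussian measure greater than $1/2$ contains the origin, so $sw\in K$ for every $s$. The convex function $s\mapsto L_\infty(sw)$ is therefore bounded, and hence constant. Its second derivative at zero is
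\[
\int\mu(dy)\int_0^1du\,u^2(y\cdot w)^2e^{-u^2|y|^2/2}=0,
\]
so $w$ is orthogonal to the support of $\mu$. In particular $|w|^2=w\cdot v-w\cdot v'=0$. Thus $\mu=\delta_v$. Then $\ell(z,|v|)=T(z)$, which gives $|v|=\beta_*(z)$.
\end{proof}

\subsection{Numerical evaluation of the threshold}

From now on $\rho$ is uniform. Table \ref{tab} shows $T(z_\alpha)$, obtained by maximizing (\ref{eq:unif}), together with the other thresholds discussed in this paper.\footnote{The entry $2.929$ in Table 1 of \citep{KW} belongs to $\beta=2$, where (\ref{eq:unif}) gives $2.854$. Its agreement with the maximum is accidental.}

\begin{table}[h]
\centering
\caption{Thresholds that do not depend on the prior of the mixed distribution}\label{tab}
\vspace{3mm}
\begin{tabular}{|l|r|r|r|r|}\hline
level $\alpha$ & 10\% & 5\% & 1\% & 0.1\% \\\hline
maximizer $\beta_*(z_\alpha)$ & 1.88 & 2.39 & 3.29 & 4.24 \\\hline\hline
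limit, $T(z_\alpha)$ & 1.895 & 2.929 & 9.379 & 61.2 \\\hline
limit, bound of \citep{GMRS} & 2.273 & 3.868 & 14.97 & 118.5 \\\hline\hline
every $n$, Theorem \ref{th:finite} & 5.5 & 10.5 & 50.5 & 500.5 \\\hline
every $n$, Markov's inequality & 10 & 20 & 100 & 1000 \\\hline
\end{tabular}
\end{table}

The gain over $e^{z^2/2}$ is unbounded as the level decreases. Indeed, $\beta_*(z)>z$ gives $T(z)\le1/(z\phi(z))$, and the choice $\beta=z+\sqrt z$ gives an asymptotically equal lower bound. Hence
\[
T(z_\alpha)\sim\frac{\sqrt{2\pi}}{z_\alpha}\,e^{z_\alpha^2/2}
\sim\frac{1}{2\alpha\log(1/\alpha)}\qquad(\alpha\to0).
\]

\section{Case B: the sample size is large and the prior of the mean and the variance is arbitrary}

\subsection{Asymptotic level of the test}

Fix a compact set $C\subset\R\times(1/2,\infty)$, which may be empty. Let $\mathcal P$ be the set of all distributions $\pi$ in (\ref{eq:prior}) that are concentrated on
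\[
\{h=1\}\cup\{(b,c)\in C\}.
\]
Thus $\mathcal P$ contains every prior in which $a$ is uniform and independent of $(b,c)$, with no condition on the prior of $(b,c)$. For $(b,c)\in C$, it also allows the prior of $a$ to shrink at any rate.

\begin{theorem}\label{th:mixture}
For $0<\alpha<1/2$,
\[
\lim_{n\to\infty}\ \sup_{\pi\in\mathcal P}\ P_0\bigl(L(X^n)\ge T(z_\alpha)\bigr)=\alpha .
\]
The limit is attained by the priors
\[
a\sim U(0,1),\qquad b=\beta_*(z_\alpha)/\sqrt n,\qquad c=1 .
\]
For these priors, every smaller threshold has limiting level greater than $\alpha$.
\end{theorem}

\noindent Remark. The supremum is taken before the limit, so the prior may depend on $n$ in any way. Although the model has only three parameters, we need Theorem \ref{th:limit} in all dimensions. The reason is that $h$ may be of order $n^{-1/2}$ while $(b,c)$ ranges over $C$, and the functions $r_{b,c}-1$ then span an infinite-dimensional space in general. The compactness of normalized density ratios in Step 1 is a familiar device in the theory of the maximum likelihood ratio \citep{LiuShao}.

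\begin{proof}
Norms and inner products are those of $L^2(\mathcal N(0,1))$. Let $J_1=(-\infty,0]$ and $J_2=(-\infty,1]$. For $f=h(r_{b,c}-1)$, put
\[
D(f)=\max_{j=1,2}\Bigl|\int_{J_j}f(x)\phi(x)\,dx\Bigr| .
\]

\emph{Step 1: compactness.}
We claim that there are $\delta>0$ and a compact set $\mathcal S\subset L^2$ of functions of mean zero with the following property. If $h=1$ or $(b,c)\in C$, and if $D(f)\le\delta$, then $f=D(f)\,s$ for some $s\in\mathcal S$.

The map
\[
\chi(b,c)=\bigl(\Phi(-b\sqrt c),\ \Phi((1-b)\sqrt c)\bigr)
\]
is a diffeomorphism from $\R\times(0,\infty)$ onto $\{0<p_1<p_2<1\}$, and
\[
D(f)=h\,|\chi(b,c)-\chi(0,1)|_\infty .
\]
In particular, $D(f)=0$ only if $f=0$. Let $C'\supset C$ be a compact neighborhood of $(0,1)$ in $\R\times(1/2,\infty)$. Choose $\delta$ so that $D(r_{b,c}-1)\le\delta$ implies $(b,c)\in C'$. Since $f/D(f)$ does not depend on $h$, it suffices to show that the functions
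\[
\frac{r_{b,c}-1}{D(r_{b,c}-1)},\qquad(b,c)\in C'\setminus\{(0,1)\},
\]
form a relatively compact set. The map $(b,c)\mapsto r_{b,c}$ is continuously differentiable into $L^2$ for $c>1/2$. Given a sequence of parameters, pass to a convergent subsequence. If its limit is not $(0,1)$, the functions converge by continuity. If its limit is $(0,1)$, we may assume that the direction of approach converges to a unit vector $e$. The functions then converge to $\partial_er/|\partial_e\chi|_\infty$ evaluated at $(0,1)$, where $\partial_e\chi\ne0$. This proves the claim.

\emph{Step 2: the part far from the N.H.}
Fix $\varepsilon>0$. For $M>4$, write $L=L_{\rm near}+L_{\rm far}$, where $L_{\rm far}$ is the part of (\ref{eq:L}) with $D(f)>M/\sqrt n$. Let $\Omega_n$ be the event that the empirical frequencies of $J_1$ and $J_2$ are both within $\sqrt{M/n}$ of their null probabilities. By Chebyshev's inequality, $P_0(\Omega_n^c)\le1/(2M)$.

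Suppose that $D(f)>M/\sqrt n$ and $u\ge2/\sqrt M$. Under the density $(1+uf)\phi$, the probability of $J_1$ or of $J_2$ differs from its null value by more than $2\sqrt{M/n}$. Hence $\Omega_n$ has probability at most $1/(4M)$ under this density. By Fubini's theorem,
\[
\E_0[L_{\rm far}1_{\Omega_n}]\le\frac2{\sqrt M}+\frac1{4M}.
\]
We can therefore fix $M$ so that $P_0(L_{\rm far}>\varepsilon)\le\varepsilon$ for all $n$ and $\pi$.

\emph{Step 3: the part near the N.H.}
Let $n\ge(M/\delta)^2$. By Step 1, every $f$ in $L_{\rm near}$ equals $g/\sqrt n$ for some $g$ in the compact set $\mathcal G=\{\lambda s:0\le\lambda\le M,\ s\in\mathcal S\}$. Put $R=\max_{g\in\mathcal G}\|g\|$ and
\[
\Lambda_n(g)=\prod_{i=1}^n\Bigl(1+\frac{g(X_i)}{\sqrt n}\Bigr).
\]
We have $\E_0[\Lambda_n(g)\Lambda_n(g')]=(1+\langle g,g'\rangle/n)^n$. The function $x\mapsto(1+x/n)^n$ has Lipschitz constant at most $e^{R^2}$ on $[-R^2,R^2]$. Hence, for $g,g'\in\mathcal G$ and $0\le u\le1$,
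\begin{equation}\label{eq:cont}
\E_0\bigl(\Lambda_n(ug)-\Lambda_n(ug')\bigr)^2\le2Re^{R^2}\|g-g'\| .
\end{equation}
Take a sufficiently fine finite net $g_1,\dots,g_d$ of $\mathcal G$, independent of $n$ and $\pi$, and replace each $g$ by a nearest point of the net. By (\ref{eq:cont}), this gives
\[
\widetilde L=\sum_{j=1}^dw_j\int_0^1\Lambda_n(ug_j)\,du,
\qquad \E_0|L_{\rm near}-\widetilde L|\le\varepsilon^2 ,
\]
where the weights depend on $n$ and $\pi$ and satisfy $w_j\ge0$, $\sum_jw_j\le1$. Together with Step 2, we obtain
\begin{equation}\label{eq:reduce}
P_0(L\ge t)\le P_0(\widetilde L\ge t-2\varepsilon)+2\varepsilon .
\end{equation}

\emph{Step 4: passage to the limit.}
Since $g_j\in L^2$, we have $\max_i|g_j(X_i)|/\sqrt n\to0$ in probability. A Taylor expansion and the law of large numbers give, uniformly in $u\in[0,1]$,
\[
\log\Lambda_n(ug_j)=\frac u{\sqrt n}\sum_{i=1}^ng_j(X_i)-\frac{u^2\|g_j\|^2}2+o_p(1).
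\]
Choose $v_1,\dots,v_d\in\R^d$ with $v_j\cdot v_k=\langle g_j,g_k\rangle$. Consider any sequence of sample sizes tending to infinity and any priors in $\mathcal P$. Pass to a subsequence along which the weights converge, say to $\bar w_j$. By the central limit theorem, $\widetilde L$ converges in distribution to
\[
\sum_{j=1}^d\bar w_j\int_0^1\exp\Bigl(u\,v_j\cdot\xi-\frac{u^2|v_j|^2}2\Bigr)du .
\]
This is at most $L_\infty(\xi)$ for $\mu=\sum_j\bar w_j\delta_{v_j}+(1-\sum_j\bar w_j)\delta_0$. Let $t=T(z_\alpha)$ and $2\varepsilon<t-1$. By (\ref{eq:reduce}), the portmanteau theorem and Theorem \ref{th:limit},
\[
\limsup_{n\to\infty}\ \sup_{\pi\in\mathcal P}P_0(L\ge t)
\le1-\Phi\bigl(T^{-1}(t-2\varepsilon)\bigr)+2\varepsilon .
\]
The right-hand side tends to $\alpha$ as $\varepsilon\downarrow0$.

For the priors in the statement, write $\beta_*=\beta_*(z_\alpha)$. Then $\sqrt n\,f(x)\to\beta_*x$ in $L^2$. By (\ref{eq:cont}) and the same expansion, $L$ converges in distribution to $\ell(\xi_1,\beta_*)$, as in \citep[Theorem 1]{KW}. This limit is continuous and strictly increasing in $\xi_1$, and it equals $T(z_\alpha)$ at $\xi_1=z_\alpha$. The remaining assertions follow.
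\end{proof}

\subsection{Comments on the conventional scale of the Bayes factor}

A rule of thumb due to Jeffreys associates the Bayes factors $\sqrt{10}$ and $10$ with the levels 5\% and 1\%; see the discussion in \citep{BW}. This rule does not control the level in general, even for a simple alternative for a normal mean, where the thresholds $3.87$ and $14.97$ can be required. Theorem \ref{th:mixture} shows that it does control the level in the present problem. For all sufficiently large $n$, and simultaneously for all priors in $\mathcal P$, the test $L\ge3$ has level below 5\% and the test $L\ge10$ has level below 1\%.

\section{Case C: the sample size is finite}

\subsection{A bound on the level for every sample size}

In this section $\pi$ is any distribution in (\ref{eq:prior}).

\begin{theorem}\label{th:finite}
For every $n\ge1$, every $\pi$ and every $t>1$,
\begin{equation}\label{eq:finite}
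P_0\bigl(L(X^n)\ge t\bigr)\le\frac1{2t-1},
\qquad\mbox{and}\qquad
\Var_0\bigl(\log L(X^n)\bigr)\le1 .
\end{equation}
For $n=1$, the supremum of $P_0(L\ge t)$ over the priors with $h=1$ equals $1/(2t-1)$. For every $n$, the supremum over all $\pi$ is at least $1-e^{-\kappa/t}$, where $\kappa=1-2/e$.
\end{theorem}

\noindent Remark. Hence $(1+1/\alpha)/2$ is the smallest threshold that has level at most $\alpha$ for all $n$ and $\pi$, and the order $1/\alpha$ is necessary for each $n$. At $t=T(z_{0.05})$ the lower bound $1-e^{-\kappa/t}$ exceeds 8\%, so Theorem \ref{th:mixture} would be false if both $h$ and $(b,c)$ were unrestricted. The inequality (\ref{eq:loo}) below says that $L$ is $1$-excessive for the Markov process that resamples each observation at rate one. The truncation applied to it is adapted from the capacity estimates for Dirichlet forms \citep{FOT}.

\begin{proof}
Let $L_{-i}$ be the integral (\ref{eq:L}) with the $i$th factor omitted. It is the conditional null expectation of $L$ given the other observations. Put $Q(u)=\prod_i(1+uf(X_i))$, and define $Q_{-i}$ by omitting the $i$th factor. Then
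\[
\frac d{du}\bigl(uQ(u)\bigr)=Q(u)+\sum_{i=1}^n\bigl(Q(u)-Q_{-i}(u)\bigr).
\]
The integral of the left-hand side over $(0,1)$ is $Q(1)\ge0$. Integrating also with respect to $\pi$, we obtain, almost surely,
\begin{equation}\label{eq:loo}
L+\sum_{i=1}^n(L-L_{-i})\ge0 .
\end{equation}

For a statistic $Y$, let $Y^{(i)}$ be its value when $X_i$ is replaced by an independent copy. The Efron--Stein inequality \citep{ES} states that
\[
\Var_0Y\le\frac12\sum_{i=1}^n\E_0(Y-Y^{(i)})^2
\]
for square integrable $Y$. If $Y$ is bounded, exchanging $X_i$ with its copy gives
$\E_0[Y(L-L_{-i})]=\frac12\E_0[(Y-Y^{(i)})(L-L^{(i)})]$.
Thus (\ref{eq:loo}) implies, for bounded $Y\ge0$,
\begin{equation}\label{eq:test}
-\frac12\sum_{i=1}^n\E_0\bigl[(Y-Y^{(i)})(L-L^{(i)})\bigr]\le\E_0[YL].
\end{equation}

First take $Y=\max(t-L,0)$. It is a nonincreasing function of $L$ with Lipschitz constant one, so
\[
(Y-Y^{(i)})^2\le-(Y-Y^{(i)})(L-L^{(i)}).
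\]
Also $YL=tY-Y^2$. Put $y=\E_0Y$, and note that $y\ge t-1>0$. By (\ref{eq:test}) and the Efron--Stein inequality,
\[
\E_0Y^2-y^2\le ty-\E_0Y^2,\qquad\mbox{that is,}\qquad 2\,\E_0Y^2\le y(t+y).
\]
The Cauchy--Schwarz inequality now gives
\[
P_0(L<t)\ge\frac{y^2}{\E_0Y^2}\ge\frac{2y}{t+y}\ge\frac{2(t-1)}{2t-1},
\]
which is the first bound in (\ref{eq:finite}).

Next take $Y=1/L$. It is bounded because $L\ge\int_0^1(1-u)^ndu=1/(n+1)$. This lower bound and $\E_0L=1$ also show that $\log L$ is square integrable. For $x,x'>0$,
\[
-\Bigl(\frac1x-\frac1{x'}\Bigr)(x-x')=\frac{(x-x')^2}{xx'}\ge(\log x-\log x')^2 .
\]
Hence (\ref{eq:test}) and the Efron--Stein inequality for $\log L$ give $\Var_0(\log L)\le1$.

For the lower bounds, let $J$ be an open interval of null probability $p$. Let $b$ have the density $\phi1_J/p$, and let $h$ and $c$ be constants. Put $\bar r=\int r_{b,c}\,d\pi$. The function $\bar r\phi$ is the convolution of $\phi1_J/p$ with $\mathcal N(0,1/c)$, so $\bar r(x)\to1/p$ for $x\in J$ as $c\to\infty$.

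If $n=1$ and $h=1$, then $L=(1+\bar r(X_1))/2$. For $p<1/(2t-1)$, Fatou's lemma gives $\liminf_{c\to\infty}P_0(L\ge t)\ge p$. This proves the assertion for $n=1$.

For general $n$, take $h=1/n$. Expand $\prod_i\{(1-a)+a\,r_{b,c}(X_i)\}$ into nonnegative terms and keep those with exactly one factor $r_{b,c}$. Since $(1-u/n)^{n-1}\ge e^{-u}$ for $0<u<1$, and $\int_0^1ue^{-u}du=\kappa$,
\[
L\ge\int_0^1\frac un\Bigl(1-\frac un\Bigr)^{n-1}du\ \sum_{i=1}^n\bar r(X_i)
\ge\frac\kappa n\sum_{i=1}^n\bar r(X_i).
\]
Let $p<\kappa/(nt)$. If some $X_i$ lies in $J$, then $L\ge t$ for all large $c$. Therefore
\[
\liminf_{c\to\infty}P_0(L\ge t)\ge1-(1-p)^n\ge1-e^{-np}.
\]
Letting $p\uparrow\kappa/(nt)$ completes the proof.
\end{proof}

\subsection{Comments on singular learning theory and on other models}

Singular learning theory gives the expansion
\[
-\log L=\lambda\log n-(m-1)\log\log n+O_p(1),
\]
where $\lambda$ is the real log canonical threshold and $m$ is its multiplicity \citep{Watanabe}. It assumes a fixed prior, a compact parameter set and analyticity of the model. The variance bound in (\ref{eq:finite}) shows that, for the priors (\ref{eq:prior}), the boundedness of the fluctuation of $\log L$ around its mean requires none of these assumptions.

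The proof of (\ref{eq:finite}) does not use normality either. It uses only the independence of the observations, $f\ge-1$ and $\E_0f(X_i)=0$. The bounds therefore hold for any simple null hypothesis and any prior, possibly nonparametric, on contaminating distributions that have densities with respect to it. In particular, they apply at a fixed time to Cover's uniform portfolio \citep{Cover} over cash and one asset with independent returns of mean one.

\section{Conclusion}

We determined how large the threshold of the Bayesian test of homogeneity can be when the mixture ratio has a uniform prior. In large samples, the least favorable prior is of the simplest type studied in \citep{KW}: only the mixture ratio is unknown, and the mean of the mixed distribution is $\beta_*/\sqrt n$. Its threshold is asymptotically valid for every prior of the mean and the variance. When all sample sizes are allowed, the best threshold is $(1+1/\alpha)/2$. These thresholds can be used without deriving the null distribution of $L$, although they are conservative for priors far from the least favorable ones.

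We have not obtained a rate of convergence in Theorem \ref{th:mixture}, nor the exact largest threshold for a fixed $n\ge2$. Either result would show how quickly the 5\% threshold for a uniform mixture ratio falls from $10.5$ at $n=1$ to its limit of about $2.93$.

\end{document}
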